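# Infinite-Horizon Reinforcement Learning with Multinomial Logistic Transitions and Unknown Next-State Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward reinforcement learning when the next state follows a multinomial logistic (MNL) regression on a known feature vector, $p(s'\mid s,a)\propto q(s')\exp(\phi(s,a)^\top\psi(s'))$. The weights $q$ and the embeddings $\psi$ are unknown and the number of states is unlimited, so this is the softmax counterpart of the linear MDP. We determine its sample complexity up to polynomial factors. Let $d$ be the feature dimension, $B$ a bound on the embeddings, $A$ the number of actions and $H$ a bound on the bias span. The number of steps needed to reach average regret $\epsilon$ lies between $c(N/\epsilon)^c$ and $(NH/\epsilon)^C$ for absolute constants $c,C$, where

$$N=\min\left\{\binom{d+k}{k},\ Ae^B\right\},\qquad k=\min\{j\ge1:(B/j)^j\le\epsilon\}.$$

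The algorithms use no optimization oracle, and their running time does not depend on the number of states. The main one has $\tilde O(\sqrt T)$ regret over $T$ steps whenever the transition function is linear up to an unknown, bounded normalization. Lastly, we show that mixtures of MNL models are exponentially hard to learn, so our upper bound cannot be obtained by treating the model as a linear or kernel MDP.

## 1 Introduction

Function approximation is meant to make the cost of reinforcement learning (RL) independent of the number of states. The linear Markov decision process (MDP) of Jin et al. (2020) achieves this fully. The learner receives a feature vector for each state-action pair and is told nothing about next states. Neither its regret nor its running time depends on the state space, even in the average-reward setting (Hong and Tewari, 2025). However, the linear expressions must sum to one without any normalization, which many feature maps do not allow (Hwang and Oh, 2023).

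General frameworks drop linearity (Jin et al., 2021; Xie et al., 2023; He et al., 2024), but their algorithms optimize over an abstract and usually non-convex class. Hwang and Oh (2023) proposed a concrete alternative, the multinomial logistic (MNL) model, in which a softmax does the normalizing. Its episodic regret was sharpened by Li et al. (2024), Cho et al. (2024) and Boudart et al. (2026). Our starting point is the work of Park, Kwon and Lee (2024), who treat the infinite horizon. They prove regret $\tilde O(\mathrm{diam}\cdot(d\sqrt T+d^2/\kappa))$, where $\mathrm{diam}$ is the diameter and $\kappa$ is a curvature constant.

These MNL results still depend on the state space in three ways. They assume a known feature vector for every triple $(s,a,s')$ and known sets of reachable states. They plan by dynamic programming over the states. Finally, $1/\kappa$ is at least the square of the number of states reachable in one step.

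We ask whether a softmax model can be learned on the same terms as a linear MDP, from state-action features alone.

**Our Contributions.** Table 1 summarizes the answer. In it, $k$ and $N$ are as in the abstract and $D_k=\binom{d+k}{k}$.

*Table 1: Number of steps needed to reach average regret $\epsilon$.*

| Setting | Upper bound | Lower bound |
|---|---|---|
| MNL, any number of actions | $D_k^CH^2/\epsilon^2$ (Theorem 2) | $cD_k^c/\epsilon^2$ (Theorem 4) |
| MNL, at most $A$ actions | $(NH/\epsilon)^C$ (Theorem 6) | $c(N/\epsilon)^c$ (Theorem 6) |
| $B=4\log d$, $\epsilon=c/\log d$ | $d^{O(\log d)}$ for MNL | $e^{cd}$ for MNL mixtures (Theorem 7) |

- We develop `ORVI`, a polynomial-time algorithm with $\tilde O(\sqrt T)$ regret for *normalized linear MDPs*, in which the transition probabilities are only proportional to a linear function.
- For the MNL model, `ORVI` has regret $H\sqrt T\,(B+\log T)^{O(d)}$. In fixed dimension this is polynomial in the size of the logits, with no curvature constant in any term.
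- A second algorithm needs $\mathrm{poly}(A,e^B,1/\epsilon)$ steps in every dimension.
- We prove that the better of the two algorithms is optimal up to polynomial factors. In particular, for fixed $B$, large $d$ and unrestricted actions, the complexity is $d^{\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))}$. The softmax model is thus learnable at quasi-polynomial cost but, unlike the linear MDP, not at polynomial cost.

The main obstacle is the unknown partition function. It makes each Bellman backup a ratio of two unknown linear functions, so least squares is non-convex. We use the fact that "the ratio equals $y$" is a linear equation in the numerator and denominator jointly. An online forecaster supplies the values $y$, and these equations define a confidence ellipsoid. Optimism then reduces to a one-dimensional convex problem.

For the main lower bound, we arrange many indistinguishable next states whose contributions cancel to high order, except near one hidden direction.

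## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|w\|_M=\langle w,Mw\rangle^{1/2}$, and $x=(s,a)$ for a state-action pair. For a function $v$ on states, $Pv(x)=\sum_{s'}p(s'\mid x)v(s')$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The number $D_k=\binom{d+k}{k}$ counts monomials of degree at most $k$ in $d$ variables, and

$$D_{mk}\le D_k^m,\qquad D_k\ge2^{\min(d,k)},\qquad D_k\ge(k/d)^d.\tag{1}$$

### 2.1 Infinite-Horizon Average-Reward MDP

The state space $\mathcal S$ is finite but arbitrarily large. There are at most $A$ actions, and rewards $r(s,a)$ lie in $[0,1]$. The learner follows a single trajectory from an arbitrary state $s_1$.

**Assumption 1.** For a known $H\ge1$, there are $J^*\in[0,1]$ and $h^*:\mathcal S\to[0,H]$ such that $J^*+h^*(s)=\max_a\{r(s,a)+Ph^*(s,a)\}$ for all $s$.

This holds for weakly communicating MDPs with bias span at most $H$, and hence for MDPs with diameter at most $H$. The regret is $\mathrm{Regret}(T)=TJ^*-\sum_{t=1}^Tr(s_t,a_t)$.

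### 2.2 Multinomial Logistic Model

**Assumption 2.** We have $p(\cdot\mid s,a)=P_{\phi(s,a)}$, where

$$P_w(s')=\frac{q(s')\exp(w^\top\psi(s'))}{\sum_{s''}q(s'')\exp(w^\top\psi(s''))}\qquad(w\in\mathbb R^d).$$

Here $\|\phi(s,a)\|_2\le1$ and $\|\psi(s')\|_2\le B$ for a known $B\ge1$. The weights $q\ge0$ and the embeddings $\psi$ are unknown.

In the parametrization of Park et al. (2024), this model has $(d+1)|\mathcal S|$ parameters. Our algorithms read $r(s,\cdot)$ and $\phi(s,\cdot)$ only at visited states. Our lower bounds hold even if both are known everywhere.

For $\|w\|_2\le1$ we have

$$e^{-2B}P_0\le P_w\le e^{2B}P_0.\tag{2}$$

So the Bellman operator contracts the span seminorm by the factor $1-e^{-2B}$, and Assumption 1 holds with $H=e^{2B}$. We may therefore take $H\le e^{2B}$. For small $B$ the chain mixes quickly, while large $B$ allows nearly deterministic dynamics.

Let $T^*(\epsilon)$ be the least $T_0\ge1$ such that, for each $T\ge T_0$, some algorithm has $\mathbb E[\mathrm{Regret}(T)]\le\epsilon T$ on every MDP that satisfies both assumptions with parameters $(d,B,H,A)$. Throughout, $\epsilon\le1/2000$, and

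$$k_\epsilon=\min\{k\ge1:(B/k)^k\le\epsilon\}.$$

Note that $k_\epsilon>B$. For fixed $B$ and $\epsilon\to0$, we have $k_\epsilon\sim\log(1/\epsilon)/\log\log(1/\epsilon)$.

### 2.3 Normalized Linear MDP

Let $\Phi$ be a known map from state-action pairs to the unit ball of a Hilbert space $\mathcal H$. Let $\mu:\mathcal S\to\mathcal H$ be unknown, and put $\mu_v=\sum_{s'}v(s')\mu(s')$. An MDP is *normalized linear* with parameters $(\Lambda,D,\tau)$ if the following hold.

1. $p(s'\mid x)=\langle\Phi(x),\mu(s')\rangle/Z(x)$, where $Z(x)=\langle\Phi(x),\mu_{\mathbf 1}\rangle\ge1$.
2. $\|\mu_v\|\le\Lambda$ for all $v:\mathcal S\to[0,1]$.
3. A known orthogonal projection $\Pi$ of rank $D$ satisfies $\|\Phi(x)-\Pi\Phi(x)\|\le\tau$ for all $x$.

Thus $1\le Z\le\Lambda$. A linear MDP has $Z\equiv1$, $D=d$, $\tau=0$ and $\Lambda=\sqrt d$. All operators below differ from a multiple of the identity by finite rank, so the normalized determinants we use are well defined.

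**Lemma 1.** Under Assumption 2, for each integer $k\ge B$ the MDP is normalized linear with $\tau=(eB/k)^{k/2}$ in each of the following two ways:

- (a) with $\Lambda=e^{2B}$, $D=D_k$ and $\langle\Phi(x),\Phi(x')\rangle=\exp(B\phi(x)^\top\phi(x')-B)$;
- (b) with $\Lambda^2\le\min\{e^{7B},D_k^{10}\}$ and $D\le D_k^5$.

Lemmas 1–4 are proved in Appendix B.

## 3 Algorithm and Regret Bounds

This section presents optimistic ratio value iteration (`ORVI`) for normalized linear MDPs. We first explain how a single Bellman backup is estimated.

### 3.1 Confidence Ellipsoid for a Ratio

Fix $v:\mathcal S\to[0,1]$. In $\mathcal H\oplus\mathcal H$, define

$$\theta_v=(\mu_v,\mu_{\mathbf 1}),\qquad\xi(x,y)=(\Phi(x),-y\Phi(x))\quad\text{for }y\in[0,1].$$

Then $\|\theta_v\|^2\le2\Lambda^2$ and

$$\langle\theta_v,\xi(x,y)\rangle=Z(x)\,(Pv(x)-y).\tag{3}$$

The *ratio forecaster* with parameter $\lambda>0$ reads transitions $(x_i,s_i')$ in order and produces forecast functions $\hat y_i(\cdot)$. Write $\xi_i=\xi(x_i,\hat y_i(x_i))$ and

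$$\Sigma_t=\lambda I+\sum_{i<t}\xi_i\xi_i^\top,\qquad b_t=\sum_{i<t}\big(v(s_i')-\hat y_i(x_i)\big)\xi_i.$$

Given $x$, consider the affine function $g(y)=\langle\Sigma_t^{-1}b_t,\xi(x,y)\rangle$. If $g(0)\le0$, set $\hat y_t(x)=0$. Otherwise, if $g(1)\ge0$, set $\hat y_t(x)=1$. In the remaining case, let $\hat y_t(x)$ be the root of $g$. This ensures that

$$(y-\hat y_t(x))\,g(\hat y_t(x))\le0\quad\text{for all }y\in[0,1].\tag{4}$$

This rule is a second-order form of defensive forecasting (Vovk et al., 2005).

**Lemma 2.** Suppose that, given the past and $x_i$, the state $s_i'$ has law $p(\cdot\mid x_i)$. For any $\ell>0$, with probability at least $1-e^{-\ell}$, for all $t$,

$$\sum_{i<t}\big(Pv(x_i)-\hat y_i(x_i)\big)^2\le\|\theta_v\|_{\Sigma_t}^2\le\Lambda^2\big(3\lambda+2\log\det(\Sigma_t/\lambda)+\ell\big).$$

Given $T$ and $\delta\in(0,1)$, we choose

$$\iota=10\log\frac{10\Lambda DT}{\delta},\qquad\lambda=D^2\iota+\frac{T\tau^2}{D^2\iota},\qquad\beta^2=10\Lambda^2\lambda.\tag{5}$$

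To measure uncertainty in a way that does not depend on $v$, let $\Psi(x)=\Phi(x)\otimes\Phi(x)$ and $\Gamma_t=\lambda I+\sum_{i<t}\Psi(x_i)\Psi(x_i)^\top$.

**Lemma 3.** For $t\le T+1$, both $\log\det(\Sigma_t/\lambda)$ and $\log\det(\Gamma_t/\lambda)$ are at most $3D^2\iota$.

Let $\bar\xi(x,y)\in\mathbb R^{2D}$ be the coordinates of $(\Pi\oplus\Pi)\xi(x,y)$ in a fixed orthonormal basis. Let $W^0$ be the corresponding $2D\times2D$ block of $\beta^2\Sigma_t^{-1}$, so that $0\preceq W^0\preceq10\Lambda^2I$.

Round each entry of $W^0$ to the nearest multiple of $1/(4DT)$ and add $I/(4T)$. The result $W$ satisfies $W^0\preceq W\preceq W^0+I/(2T)$. It belongs to a fixed set of at most $(82\Lambda^2DT)^{4D^2}$ positive semidefinite matrices. The optimistic backup is

$$U_W(x)=\min_{y\in[0,1]}\big\{y+\|\bar\xi(x,y)\|_W\big\}+2\Lambda\tau.$$

**Lemma 4.** If $\|\theta_v\|_{\Sigma_t}\le\beta$, then for all $x$,

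$$0\le U_W(x)-Pv(x)\le5\Lambda\beta\|\Psi(x)\|_{\Gamma_t^{-1}}+7\Lambda\tau+T^{-1/2}.$$

### 3.2 Algorithm Description of `ORVI`

`ORVI` keeps a guess $J$ of the optimal gain and runs value iteration with rewards $r-J$, clipping values to $[0,H]$. A negative optimistic value at the current state shows that $J$ is too large. This test needs no search over the state space.

**Algorithm 1 (`ORVI`).** Set $m=\lceil\sqrt T\rceil$, $J=1$ and $t=1$. While $t\le T$, run the following episode.

1. Set $t_0=t$ and $V_{T+1}\equiv H$.
2. *Planning.* For $l=T,T-1,\dots,t_0$, run the forecaster on the first $t_0-1$ transitions with $v=V_{l+1}/H$. With $W_l$ the resulting matrix, set
$$Q_l=r-J+HU_{W_l},\qquad V_l(s)=\mathrm{clip}_{[0,H]}\big(\max_aQ_l(s,a)\big).$$
3. *Execution.* While $t\le T$ and $\det(\Gamma_t/\lambda)\le2\det(\Gamma_{t_0}/\lambda)$:
   - if $\max_aQ_t(s_t,a)<0$, decrease $J$ by $1/m$ and end the episode;
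   - otherwise play $a_t\in\arg\max_aQ_t(s_t,a)$, observe $s_{t+1}$ and increase $t$ by one.

Each $V_l$ is stored through $(J,W_l)$ and evaluated only at visited states. The forecasts, $W^0$ and the determinants are computed from Gram matrices by the Woodbury identity. The minimum in $U_W$ is attained at an endpoint or at a root of a quadratic. So `ORVI` uses $\mathrm{poly}(T,A,D)$ arithmetic operations and evaluations of $\langle\Phi(x),\Phi(x')\rangle$ and $\Pi\Phi(x)$.

**Theorem 1 (Normalized Linear MDPs).** On a normalized linear MDP satisfying Assumption 1, with probability at least $1-\delta$, `ORVI` has

$$\mathrm{Regret}(T)\le62\,\Lambda^2H\big(D^2\iota\sqrt T+\tau T\big).$$

The truncation error $\tau$ is not multiplied by any power of $D$. This is essential for the MNL model in high dimension, where $D_k$ can grow with $k$ faster than $\tau$ decays.

**Theorem 2 (MNL, Any Number of Actions).** Let Assumptions 1 and 2 hold, and let $k\ge B$ be an integer. With the features of Lemma 1(b), with probability at least $1-\delta$, `ORVI` has

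$$\mathrm{Regret}(T)\le62H\Big(D_k^{20}\iota\sqrt T+e^{7B}(eB/k)^{k/2}\,T\Big).$$

Consequently, $T^*(\epsilon)\le D_{k_\epsilon}^CH^2/\epsilon^2$.

Taking $k=\lceil21B+\log T\rceil$ gives regret $H\sqrt T\,(B+\log T)^{O(d)}\log(2/\delta)$ for $T\ge2$. The bound is trivial when $D>T$, so the running time may be taken to be $\mathrm{poly}(T,A,d)$.

When there are few actions, the forecaster can instead be combined with uniform exploration. This removes the dimension from the bound.

**Theorem 3 (MNL, Any Dimension).** We have $T^*(\epsilon)\le CA^2e^{16B}H^5/\epsilon^{10}$. The algorithm attaining this runs in time $\mathrm{poly}(T,A,d)$.

Theorems 2 and 3 are proved in Appendix C.

### 3.3 Regret Analysis of `ORVI`

We now prove Theorem 1.

*The good event.* Since $U_W\ge0$, the guess is never decreased once it reaches $0$. Hence $J\in\{0,1/m,\dots,1\}$, and every value function belongs to a deterministic set $\mathcal V$ with

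$$|\mathcal V|\le1+(m+1)(82\Lambda^2DT)^{4D^2},\qquad\log(2|\mathcal V|/\delta)\le D^2\iota.$$

Apply Lemma 2 with $\ell=D^2\iota$ to $v=V/H$ for each $V\in\mathcal V$. By Lemma 3, with probability at least $1-\delta/2$,

$$\|\theta_v\|_{\Sigma_t}^2\le\Lambda^2(3\lambda+7D^2\iota)\le\beta^2$$

for all these $v$ and all $t\le T$. On this event, Lemma 4 applies to every backup.

*The guess remains optimistic.* Suppose that $J\le J^*$ in some episode. We have $V_{T+1}\ge h^*$. If $V_{l+1}\ge h^*$, then

$$\max_aQ_l(s,a)\ge\max_a\{r(s,a)-J^*+Ph^*(s,a)\}=h^*(s)\ge0,$$

and so $V_l\ge h^*$. Thus $J$ is not decreased in this episode. It follows that $J\ge J^*-1/m$ at all times.

*Regret decomposition.* Whenever an action is played, $Q_t(x_t)\ge0$, so $V_t(s_t)\le Q_t(x_t)$. Let $\omega_t$ be the upper bound in Lemma 4 at $x_t$, with the matrix $\Gamma_{t_0}$ of the current episode. Then $Q_t(x_t)\le r(x_t)-J+PV_{t+1}(x_t)+H\omega_t$. Therefore

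$$\mathrm{Regret}(T)\le\frac Tm+\underbrace{\sum_t\big(V_{t+1}(s_{t+1})-V_t(s_t)\big)}_{(a)}+\underbrace{\sum_t\big(PV_{t+1}(x_t)-V_{t+1}(s_{t+1})\big)}_{(b)}+\underbrace{H\sum_t\omega_t}_{(c)},$$

where the functions in the $t$th summand are those of the episode containing step $t$.

Term $(a)$ telescopes to at most $H$ per episode. At most $m$ episodes end by decreasing $J$. By Lemma 3, at most $5D^2\iota$ end by doubling the determinant. So $(a)\le H(m+1+5D^2\iota)$.

By the Azuma–Hoeffding inequality, $(b)\le H\sqrt{T\iota}$ with probability at least $1-\delta/2$.

For term $(c)$, the stopping rule and $\Gamma_{t_0}\preceq\Gamma_t$ give $\Gamma_t\preceq2\Gamma_{t_0}$. Using $u\le2\log(1+u)$ on $[0,1]$,

$$\sum_t\|\Psi(x_t)\|_{\Gamma_{t_0}^{-1}}^2\le2\sum_t\|\Psi(x_t)\|_{\Gamma_t^{-1}}^2\le4\log\det(\Gamma_{T+1}/\lambda)\le12D^2\iota.$$

By (5), $\sqrt{\lambda D^2\iota T}\le D^2\iota\sqrt T+\tau T$. The Cauchy–Schwarz inequality now gives

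$$(c)\le H\big[55\Lambda^2(D^2\iota\sqrt T+\tau T)+7\Lambda\tau T+\sqrt T\big].$$

Since $\iota\ge23$, the terms $T/m$, $(a)$, $(b)$ and $H\sqrt T$ add up to at most $6HD^2\iota\sqrt T$. The theorem follows. ∎

## 4 Regret Lower Bounds

In this section $d\ge2$, $A\ge2$ and $H\ge2$. The proofs are in Appendix D.

### 4.1 Lower Bound with Many Actions

In the first instance, a state consists of a reward bit and a label from a very large set. Action $a$ has a unit feature vector $w_a$ at every state, and one action $i$ is special. Every embedding is a multiple of $w_i$, assigned at random to the labels. Labels almost never repeat, so only the reward bit is informative.

We choose the multiples so that the bias of the next reward bit is $O(\epsilon|w_a^\top w_i|^k)$, where $k$ is proportional to $k_\epsilon$. The other actions then reveal almost nothing about $i$.

**Theorem 4.** $T^*(\epsilon)\ge c\,\min\{A,D_{k_\epsilon}^{1/120}\}/\epsilon^2$. This holds even if $q$ is known to be uniform.

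### 4.2 Lower Bound with Two Actions

A softmax with large logits can act as a lookup table. The second instance presents a random context at every step and stores independent reward bits for each context.

**Theorem 5.** Already for $A=2$, we have $T^*(\epsilon)\ge c\,\min\{D_{\lfloor B/4\rfloor}^{1/4},e^{B/2}\}$.

Theorems 2–5 together give our main result.

**Theorem 6.** With $N=\min\{D_{k_\epsilon},Ae^B\}$,

$$c\,(N/\epsilon)^c\le T^*(\epsilon)\le(NH/\epsilon)^C.$$

### 4.3 Lower Bound for Mixtures

One might hope to derive Theorem 2 by approximating the softmax itself, partition function included, by a linear or kernel model. The next result rules this out.

**Theorem 7.** Let $d$ be large enough and let $B=4\log d$. There are features and rewards on two states with the following property. For every algorithm and every $T\le e^{cd}$, some convex combination of $d+1$ transition functions, each satisfying Assumption 2, has bias span at most $1$ and forces $\mathbb E[\mathrm{Regret}(T)]\ge cT/\log d$.

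Fix a feature map or kernel, a norm bound and a misspecification level. The transition functions that are linear in this sense form a convex set. If that set contains all MNL models with the given $\phi$, it contains their mixtures. Any guarantee valid on the whole set therefore needs $e^{cd}$ steps, whereas `ORVI` needs $d^{O(\log d)}$.

## 5 Conclusion

MNL transitions can be learned from state-action features alone, with samples and time independent of the state space. We have determined the sample cost up to polynomial factors. The exponents $c$ and $C$ remain far apart, and we have not determined the optimal dependence on $H$. Our algorithms enumerate the actions at each visited state. When low-dimensional features of the triples $(s,a,s')$ are available, the earlier model-based algorithms have smaller leading regret.

## Appendix A. Related Work

**Linear and Smooth Function Approximation.** Optimistic value iteration with a union bound over value functions comes from Jin et al. (2020), and determinant doubling from Abbasi-Yadkori et al. (2011). Hong and Tewari (2025) use clipped value iteration for average-reward linear MDPs, where their dependence on $d$ is better than that of Theorem 1. Maran et al. (2024) approximate smooth MDPs with polynomial features. The horizon-dependent regularizer in (5) follows an idea of Whitehouse et al. (2023).

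**General Function Approximation.** Inequality (2) bounds the coverability coefficient of Xie et al. (2023), so the statistical content of Theorem 3 is in line with their theory. What Theorem 3 adds is a polynomial-time method for the non-convex regression.

**MNL and Exponential-Family Models.** Chowdhury et al. (2021) and Ouhamma et al. (2023) study bilinear exponential families with known next-state features and a known base measure. Ouhamma et al. (2023) and Ren et al. (2022) exploit kernel expansions of the exponential, as Lemma 1 does. The one-step version of our model is the MNL bandit of Amani and Thrampoulidis (2021), whose regret bound grows with the number of outcomes.

**Forecasting and Lower-Bound Techniques.** Bounding squared error through the orthogonality of residuals is the principle behind Kakade et al. (2011) and Gopalan et al. (2022). Turning forecasts into ellipsoids is due to Abbasi-Yadkori et al. (2012). Hard bandits with rewards of the form $(w^\top w^*)^k$ appear in Huang et al. (2021). Hiding a model behind many random labels is used by Foster et al. (2022).

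## Appendix B. Proofs for Sections 2.3 and 3.1

### B.1 Proof of Lemma 1: Embedding the MNL Model

Let $0<b\le B$. Partition the unit ball into $M$ cells, each lying within distance $b/B$ of a center $o$. For $\|y\|_2\le1$, put

$$\chi(y)=\Big(\sqrt{e^{-b}b^j/j!}\;y^{\otimes j}\Big)_{j\ge0}.$$

Then $\langle\chi(y),\chi(y')\rangle=\exp(by^\top y'-b)$, so $\|\chi(y)\|\le1$.

Let $(e_o)$ be orthonormal vectors indexed by the centers. If $\phi(x)$ lies in the cell of $o$, set $y=(B/b)(\phi(x)-o)$ and $\Phi(x)=e_o\otimes\chi(y)$. Define

$$\mu(s')=e^{2b}\sum_oP_o(s')\;e_o\otimes\chi(\psi(s')/B).$$

Then

$$\langle\Phi(x),\mu(s')\rangle=e^bP_o(s')\exp\big((\phi(x)-o)^\top\psi(s')\big).$$

This is proportional to $P_{\phi(x)}(s')$. It is also at least $P_o(s')$, so $Z(x)\ge1$. Each block of $\mu_v$ has norm at most $e^{2b}$, so we may take $\Lambda^2=Me^{4b}$.

Let $\Pi$ keep the symmetric tensors of order at most $k$ in every block. Then $D=MD_k$, and the squared truncation error is at most

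$$\Pr(\mathrm{Poisson}(b)\ge k)\le b^k/k!\le(eB/k)^k.$$

Taking $b=B$, $M=1$ and $o=0$ proves (a). If $B\le d$, this also proves (b), because $D_k\ge2^B$ by (1).

If $B>d$, take $b=d$ and use a grid of cubes of side $2\sqrt d/B$. The cubes meeting the unit ball lie in the ball of radius $3$, whose volume is at most $3^d(2\pi e/d)^{d/2}$. Hence $M\le(7B/d)^d\le e^{3B}$. By (1), we also have $M\le D_k^4$ and $e^{4d}\le D_k^6$. This proves (b). ∎

### B.2 Proof of Lemma 2: Accuracy of the Forecaster

Let $\rho_t=v(s_t')-\hat y_t(x_t)\in[-1,1]$. By the Sherman–Morrison formula, $\Sigma_{t+1}^{-1}\xi_t$ is a positive multiple of $\Sigma_t^{-1}\xi_t$. So (4) gives $\rho_t\langle b_t,\Sigma_{t+1}^{-1}\xi_t\rangle\le0$. Expanding $b_{t+1}=b_t+\rho_t\xi_t$, we get

$$\|b_{t+1}\|_{\Sigma_{t+1}^{-1}}^2\le\|b_t\|_{\Sigma_t^{-1}}^2+\|\xi_t\|_{\Sigma_{t+1}^{-1}}^2.$$

Put $\gamma_t=\log\det(\Sigma_t/\lambda)$. The last term equals $1-e^{\gamma_t-\gamma_{t+1}}\le\gamma_{t+1}-\gamma_t$. Hence $\|b_t\|_{\Sigma_t^{-1}}^2\le\gamma_t$.

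Now set

$$e_i=\langle\theta_v,\xi_i\rangle,\qquad E=\sum_{i<t}e_i^2,\qquad X=\|\theta_v\|_{\Sigma_t},\qquad\eta_i=v(s_i')-Pv(x_i).$$

Then $E\le X^2\le E+2\lambda\Lambda^2$. The first inequality of the lemma follows from (3) and $Z\ge1$. Again by (3),

$$\frac E\Lambda+\sum_{i<t}\eta_ie_i\le\sum_{i<t}\rho_ie_i=\langle\theta_v,b_t\rangle\le X\sqrt{\gamma_t}.$$

The variable $e_i$ is determined before $s_i'$ is drawn, and $\eta_i$ is conditionally centered in an interval of length one. By Hoeffding's lemma,

$$\exp\Big(-\frac2\Lambda\sum_{i<t}\eta_ie_i-\frac{E}{2\Lambda^2}\Big)$$

is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\ell}$, we have $-\sum_{i<t}\eta_ie_i\le E/(4\Lambda)+\Lambda\ell/2$ for all $t$. On this event,

$$\tfrac34X^2\le\tfrac32\lambda\Lambda^2+\tfrac12\Lambda^2\ell+\Lambda X\sqrt{\gamma_t}\le\tfrac32\lambda\Lambda^2+\tfrac12\Lambda^2\ell+\Lambda^2\gamma_t+\tfrac14X^2.$$

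Rearranging completes the proof. ∎

### B.3 Proof of Lemma 3: Determinant Bounds

The vectors $\xi_i$ and $\Psi(x_i)$ have squared norm at most $2$. Their squared distances from the ranges of $\Pi\oplus\Pi$ and $\Pi\otimes\Pi$, respectively, are at most $2\tau^2$. Each of these ranges has dimension at most $2D^2$.

The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. Since $\lambda\ge2$, the block on the range contributes at most $2D^2\log(1+T)\le D^2\iota$ to the log-determinant. By $\log\det(I+M)\le\operatorname{tr}M$, the other block contributes at most $2T\tau^2/\lambda\le2D^2\iota$. ∎

### B.4 Proof of Lemma 4: The Optimistic Backup

Let $f=Pv$ and $\mathcal E=\{\theta:\|\theta\|_{\Sigma_t}\le\beta\}$. Elements of $\mathcal E$ have norm at most $\sqrt{10}\,\Lambda$, and

$$\|\bar\xi(x,y)\|_{W^0}=\max_{\theta\in\mathcal E}\langle\theta,(\Pi\oplus\Pi)\xi(x,y)\rangle.\tag{6}$$

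Taking $\theta=\theta_v$ in (6) and using (3) gives $\|\bar\xi(x,y)\|_W\ge f(x)-y-2\Lambda\tau$ whenever $y\le f(x)$. This proves $U_W\ge f$.

For the upper bound, fix $\theta=(\theta',\theta'')\in\mathcal E$ and let $\Upsilon=\theta'\otimes\mu_{\mathbf 1}-\theta''\otimes\mu_v$. Then

$$Z(x)\,\langle\theta,\xi(x,f(x))\rangle=\langle\Upsilon,\Psi(x)\rangle,\qquad\lambda\|\Upsilon\|^2\le2\Lambda^2\beta^2.$$

At a data point, (3) gives

$$\langle\Upsilon,\Psi(x_i)\rangle=Z(x_i)\langle\theta,\xi_i\rangle-\langle\theta'',\Phi(x_i)\rangle\,\langle\theta_v,\xi_i\rangle.$$

Both $\theta$ and $\theta_v$ lie in $\mathcal E$, so the squares of these numbers sum to at most $2\Lambda^2\beta^2+20\Lambda^2\beta^2$. Hence $\|\Upsilon\|_{\Gamma_t}\le5\Lambda\beta$. Since $Z\ge1$,

$$|\langle\theta,\xi(x,f(x))\rangle|\le5\Lambda\beta\|\Psi(x)\|_{\Gamma_t^{-1}}.$$

Now take $y=f(x)$ in the definition of $U_W$. The projection in (6) adds at most $\sqrt{20}\,\Lambda\tau$, and replacing $W^0$ by $W$ adds at most $T^{-1/2}$. As $\sqrt{20}+2\le7$, the bound follows. ∎

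## Appendix C. Upper Bound Proofs for the MNL Model

### C.1 Proof of Theorem 2

The regret bound follows from Theorem 1 and Lemma 1(b).

To bound $T^*(\epsilon)$, take $k=14k_\epsilon$ and $\delta=\epsilon/3$. The failure event contributes at most $\epsilon T/3$ to the expected regret. Since

$$(eB/k)^{k/2}\le(e/14)^{7k_\epsilon}\epsilon^7\le e^{-9B}\epsilon^7$$

and $H\le e^{2B}$, the second regret term is at most $\epsilon T/3$.

The first term is at most $\epsilon T/3$ for all $T\ge Y\log^2Y$, where $Y=CD_k^{40}H^2/\epsilon^2$. We have $D_k\le D_{k_\epsilon}^{14}$, $\log H\le2k_\epsilon$, $\log(1/\epsilon)\le k_\epsilon^2$ and $2\le k_\epsilon\le D_{k_\epsilon}$. So $Y\log^2Y\le D_{k_\epsilon}^CH^2/\epsilon^2$. ∎

### C.2 Proof of Theorem 3

Use the features of Lemma 1(a), so that $\Lambda=e^{2B}$. Set

$$L=\lceil3H/\epsilon\rceil,\qquad n=\big\lceil(18\sqrt A\,e^{4B}L/\epsilon)^4\big\rceil,\qquad V_0\equiv0.$$

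*The algorithm.* In each stage $l=1,\dots,L$, play $2n$ uniformly random actions. Feed every second transition to a new forecaster with $\lambda=\sqrt n$ and $v=V_{l-1}/L$. Then put

$$\hat f_l=\frac1n\sum_{i=1}^n\hat y_i,\qquad Q_l=r+L\hat f_l,\qquad V_l(s)=\min\{L,\max_aQ_l(s,a)\}.$$

Afterwards, play in blocks of $L$ steps, greedily with respect to $Q_L,\dots,Q_1$. Evaluating $Q_l$ requires only kernel computations on the data of stage $l$.

*Estimation error.* The trace bound gives $\log\det(\Sigma_{n+1}/\lambda)\le2\sqrt n$. Apply Lemma 2 conditionally on the earlier stages and integrate over $\ell$. This shows that the expected sum of squared forecast errors in stage $l$ is at most $8e^{4B}\sqrt n$.

The function $\hat y_i$ is determined before the skipped transition that leads to $x_i$. By (2), conditionally on the history at that time, $x_i=(s,a)$ with probability at least $e^{-2B}P_0(s)/A$. Define

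$$\mathrm{err}_l(s)=\max_a\big|\hat f_l(s,a)-PV_{l-1}(s,a)/L\big|,\qquad\zeta_l^2=e^{2B}\sum_sP_0(s)\,\mathrm{err}_l(s)^2.$$

By convexity, $\mathbb E\zeta_l^2\le8Ae^{8B}/\sqrt n$. Hence $\mathbb E\zeta_l\le\epsilon/(6L)$. By (2), $(P\,\mathrm{err}_l)(x)\le\zeta_l$ for every $x$.

*Reward in a block.* Let $g_l=lJ^*+h^*-H$. Then $g_0\le V_0$, $g_l\le L$ and $g_l=\max_a\{r+Pg_{l-1}\}$. Induction on $l$ gives

$$V_l\ge g_l-L\,\mathrm{err}_l-L\sum_{j<l}\zeta_j.$$

For a greedy action $a$ we also have $V_l(s)\le r(s,a)+PV_{l-1}(s,a)+L\,\mathrm{err}_l(s)$.

Condition on the history at the time when $\hat f_L$ is determined. Every state in a block is produced by a later transition. The two inequalities therefore show that the conditional expected reward of a block is at least $LJ^*-H-2L\sum_l\zeta_l$. Consequently,

$$\mathbb E[\mathrm{Regret}(T)]\le2nL+L+T\Big(\frac HL+\frac\epsilon3\Big).$$

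This is at most $\epsilon T$ for $T\ge9nL/\epsilon$. ∎

## Appendix D. Lower Bound Proofs

### D.1 Two Auxiliary Lemmas

Let $u$ be the inner product of two independent uniform unit vectors in $\mathbb R^d$. The standard moment formula and Bernoulli's inequality give

$$\frac1{\mathbb Eu^{2k}}=\prod_{i=0}^{k-1}\Big(1+\frac{d-1}{2i+1}\Big)\ge\prod_{i=0}^{k-1}\Big(1+\frac d{4(i+1)}\Big)\ge D_k^{1/4}.\tag{7}$$

**Lemma 5.** For any measurable $f:[-1,1]\to[0,1]$ and any $n$, there are unit vectors $w_1,\dots,w_n$ with $\sum_{j\ne i}f(w_i^\top w_j)\le4n\,\mathbb Ef(u)$ for all $i$.

*Proof.* Draw $2n$ uniform unit vectors. For some outcome, the $2n$ row sums add up to at most $4n^2\,\mathbb Ef(u)$. Keep the $n$ vectors with the smallest row sums. ∎

**Lemma 6.** Let $n\ge320$ and $0<\Delta\le1/8$. Suppose that $g_1,\dots,g_n:[n]\to[-2,2]$ satisfy $g_i(i)=1$ and $\sum_ig_i(a)^2\le20$ for all $a$. In bandit $i$, let arm $a$ be Bernoulli with mean $\frac12+\Delta g_i(a)$. If $T\le n/(10240\Delta^2)$, the expected total reward of any algorithm, averaged over $i$, is at most $T(\frac12+\frac\Delta2)$.

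*Proof.* We follow the argument of Auer et al. (2002). Let $\mathbb P_0$ be the law of the history when all means are $\frac12$, and let $\mathbb P_i$ be its law in bandit $i$.

For $|z|\le\frac14$, the relative entropy of $\mathrm{Ber}(\frac12)$ with respect to $\mathrm{Ber}(\frac12+z)$ is at most $4z^2$. So the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ over $i$ is at most $80\Delta^2T/n\le1/128$. By Pinsker's inequality, the average total variation distance is at most $1/16$.

Under $\mathbb P_0$, the average over $i$ of $\frac1T\sum_tg_i(a_t)$ is at most $\sqrt{20/n}\le\frac14$. Each of these variables has range at most $4$. Their average mean under the laws $\mathbb P_i$ is therefore at most $\frac12$. ∎

### D.2 Proof of Theorem 4

Let $k=\max\{1,\lfloor k_\epsilon/15\rfloor\}$, $n=\min\{A,\lfloor D_k^{1/4}\rfloor\}$ and $\Delta=4\epsilon$. Since $k_\epsilon\le30k$, by (1) it suffices to prove $T^*(\epsilon)\ge cn/\epsilon^2$.

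First suppose that $n<320$. Take states $0$ and $1$ with reward equal to the state, two actions with features $\pm e_1$, uniform $q$, and $\psi(0)=0$. Let $\psi(1)$ be a small multiple of $e_1$ of either sign. This realizes both two-armed Bernoulli bandits with means $\frac12\pm\Delta$. Their laws over $T$ rounds have relative entropy $O(\Delta^2T)$, so Pinsker's inequality gives $T^*(\epsilon)\ge c/\epsilon^2$. From now on, let $n\ge320$.

*Step 1: an exponential sum with a zero of order $k$.* Put $z_1=e^{B/(2k)}$ and

$$\pi(z)=z^{2k}-\sum_{j<k}\binom{2k}j(z-1)^j=\sum_{j=0}^{2k}c_jz^j.$$

Define

$$G(u)=\pi(z_1^u),\qquad R_0(u)=\sum_j|c_j|z_1^{ju},\qquad\varrho=G(1)/R_0(1).$$

By Taylor's formula,

$$\pi(z)=k\binom{2k}k(z-1)^k\int_0^1(1-t)^{k-1}(1-t+tz)^k\,dt.$$

The integral is positive and increasing in $z>0$. Also $|z_1^u-1|\le|u|(z_1-1)$ for $|u|\le1$. Hence

$$|G(u)|\le|u|^kG(1)\qquad(|u|\le1).\tag{8}$$

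*Step 2: we show that $\varrho\ge16\epsilon$.* The terms of degree below $2k$ satisfy $\sum_{j<2k}|c_j|z_1^j\le(8z_1)^k$. If $k\le B/7$, then $z_1\ge24$, and so $\varrho\ge\frac12$.

Now let $\alpha=B/k<7$. We have $R_0(1)\le9^kz_1^{2k}$ and

$$G(1)=\sum_{i=0}^k\binom{2k}{k+i}(z_1-1)^{k+i}\ge(z_1-1)^kz_1^k.$$

Moreover, $1-1/z_1\ge\alpha/8$. Therefore $\varrho\ge(\alpha/72)^k$. For $k=1$ this is at least $1/72\ge16\epsilon$. For $k\ge2$ we have $14k<k_\epsilon$, so the minimality of $k_\epsilon$ gives

$$\epsilon<(\alpha/14)^{14k}\le(2^{-13}\alpha/14)^k\le\varrho/16.$$

*Step 3: the bandit.* Write $R(u)=R_0(u)+R_0(1)=\sum_jr_jz_1^{ju}$, where $r_j\ge|c_j|$. Let

$$g(u)=\frac{G(u)/R(u)}{G(1)/R(1)}.$$

Since $R(u)\ge R(1)/2$, inequality (8) gives $|g(u)|\le2|u|^k$. By (7) and Lemma 5, there are unit vectors with $\sum_{i\ne a}(w_i^\top w_a)^{2k}\le4$ for all $a\in[n]$. So the functions $g_i(a)=g(w_i^\top w_a)$ satisfy the conditions of Lemma 6.

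For $y\in\{0,1\}$, put

$$\nu_y(j)=\frac{r_j+(2y-1)(4\Delta/\varrho)\,c_j}{R(0)}.$$

By Step 2 and $G(0)=0$, each $\nu_y$ is a probability distribution on $\{0,\dots,2k\}$. Let $f_i(y\mid a)$ be the probability of outcome $y$ for arm $a$ in bandit $i$. With $u=w_i^\top w_a$, we have

$$\sum_j\nu_y(j)z_1^{ju}=\frac{2R(u)}{R(0)}\,f_i(y\mid a).\tag{9}$$

*Step 4: the MDP.* Fix $T=\lfloor n/(10240\Delta^2)\rfloor$ and a large integer $S$. The states are $\{0,1\}\times[S]$, and the reward is the first coordinate. The initial reward is $0$, $q$ is uniform, and $\phi(s,a)=w_a$. The reward itself is an optimal bias function, so the span is $1$.

Given $i$, assign to each state with first coordinate $y$ the embedding $(Bj/2k)w_i$, drawing $j\sim\nu_y$ independently across states. Let $\hat Z_a=\sum_s\exp(w_a^\top\psi(s))$. By (9), $\mathbb E\hat Z_a=2SR(w_i^\top w_a)/R(0)$.

Consider a history with actions $a_1,\dots,a_T$ and distinct states $s_2,\dots,s_{T+1}$, whose reward bits are $y_2,\dots,y_{T+1}$. Apart from the algorithm's own factors, its probability is

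$$\mathbb E\prod_{t=1}^T\frac{\exp(w_{a_t}^\top\psi(s_{t+1}))}{\hat Z_{a_t}}.$$

Condition on the embeddings of these $T$ states. This increases each $\mathbb E\hat Z_a$ by at most $Te^B$. The function $(z_t)\mapsto\prod_t1/z_t$ is convex on the positive orthant. So Jensen's inequality, independence and (9) bound the probability below by

$$(1-o(1))\prod_{t=1}^T\frac{f_i(y_{t+1}\mid a_t)}S\qquad(S\to\infty),$$

uniformly over such histories.

The product is the corresponding probability in bandit $i$ with independent uniform labels attached. In that experiment, a label repeats with probability at most $T^2/S$. The total variation distance between the two experiments therefore tends to zero, uniformly over algorithms.

Always playing action $i$ shows, by the law of large numbers, that $\mathbb EJ^*\ge\frac12+\Delta-o(1)$. By Lemma 6, the regret averaged over $i$ and the embeddings is at least $\Delta T/2-o(1)$. This exceeds $\epsilon T$ for large $S$. Hence $T^*(\epsilon)>T$. ∎

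### D.3 Proof of Theorem 5

Let $k=\lfloor B/4\rfloor$, $N'=\min\{D_k^{1/4},e^{B/2}\}$ and $n=\lfloor N'/64\rfloor$. We may assume that $n\ge2$.

Since $\log u\ge2(u-1)$ on $[\frac12,1]$, we have $e^{B(u-1)}\le u^{2k}+e^{-B/2}$ on $[-1,1]$. By (7) and Lemma 5, there are unit vectors indexed by $\mathcal J=[n]\times\{1,2\}$ such that

$$\sum_{j'\ne j}\exp\big(B(w_j^\top w_{j'}-1)\big)\le\tfrac14\quad\text{for all }j\in\mathcal J.$$

The states are triples $(i,j,y)\in[n]\times\mathcal J\times\{0,1\}$, with reward $y$. Draw independent uniform bits $(v_j)_{j\in\mathcal J}$ and set

$$\phi((i,j,y),a)=w_{(i,a)},\qquad\psi(i,j,y)=Bw_j,\qquad q(i,j,y)=\mathbf 1\{y=v_j\}.$$

Start from a state with a uniform context $i$ and reward $0$.

After action $a$ in context $i$, the next context is uniform and independent of everything else. The next index $j$ equals $(i,a)$ with probability at least $\frac45$, and its law does not depend on $v$.

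Let $f(i,a)$ be the probability that the next reward is $1$. Then $J^*=\frac1n\sum_i\max_af(i,a)$, and $h^*(i,j,y)=y+\max_af(i,a)$ lies in $[0,2]$. The expected regret is at least the expectation of $\sum_{t\le T}(\max_af(i_t,a)-f(i_t,a_t))$.

Each transition reveals at most one bit, and the unseen bits remain uniform. For $t\le n/2$, both bits of the current context are unseen with probability at least $\frac12$. In that case, with probability $\frac14$ the chosen action has bit $0$ and the other has bit $1$. The loss is then at least $\frac35$. So for $T=\lfloor n/2\rfloor$, the expected regret is at least $3T/40>\epsilon T$. ∎

### D.4 Proof of Theorem 6

The upper bound follows from Theorems 2 and 3.

For the lower bound, call a quantity *controlled* if it is at most $C\,T^*(\epsilon)^C$. By Theorem 4, $1/\epsilon$ is controlled, and so is at least one of $D_{k_\epsilon}$ and $A$. If $D_{k_\epsilon}$ is controlled, we are done. Suppose that $A$ is controlled.

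If $B\le d$, then $D_{\lfloor B/4\rfloor}\ge2^{\lfloor B/4\rfloor}$. By Theorem 5, $e^B$ is controlled, and hence so is $Ae^B$.

If $B>d$, then $D_{\lfloor B/4\rfloor}\le e^{2B}$, so Theorem 5 shows that $D_{\lfloor B/4\rfloor}$ is controlled. Let $K=\lceil eB\rceil$. For $B\ge4$ we have $D_K\le D_{\lfloor B/4\rfloor}^{24}$, and for $d<B<4$ we have $D_K\le C$. So $D_K$ is controlled. Finally, $k_\epsilon\le K+\lceil\log(1/\epsilon)\rceil$, and $D_{j+1}\le2D_j$ for $j\ge d$. Thus $D_{k_\epsilon}\le2D_K/\epsilon$ is controlled.

In all cases $N/\epsilon$ is controlled. ∎

### D.5 Proof of Theorem 7

Let $\mathsf C_d$ be the Chebyshev polynomial of degree $d$, and let $\sigma(t)=1/(1+e^{-t})$. Define

$$F(u)=\frac1{\mathsf C_d\big(1+d^{-2}e^{B(1-u)}\big)}.$$

This function is positive and increasing. It satisfies $F(1)\ge1/\cosh\sqrt2>\frac13$. For $u\le\frac12$, it satisfies $F(u)\le1/\mathsf C_d(2)\le2^{-d}$.

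The roots of $\mathsf C_d$ are $\cos\vartheta_j$ with $\vartheta_j=(2j-1)\pi/(2d)$, and $|\mathsf C_d'(\cos\vartheta_j)|=d/\sin\vartheta_j$. Partial fractions give

$$F(u)=\sum_{j=1}^dc_j\,\sigma(Bu+b_j),\qquad|c_j|=\frac{\cot(\vartheta_j/2)}d\le\frac4{\pi(2j-1)},$$

for some real numbers $b_j$. So $\sum_j|c_j|\le C\log d$.

Let $g=F/F(1)$, and let $\Delta=c/\log d\le\frac18$ with $c$ small. Then $\Delta g(u)=\sum_jc_j'\sigma(Bu+b_j)$ with $\sum_j|c_j'|\le\frac12$. For each negative coefficient, write $c_j'\sigma=|c_j'|(1-\sigma)-|c_j'|$. This expresses $\frac12+\Delta g$ as a convex combination of a constant in $[0,1]$ and $d$ functions of the form $\sigma(Bu+b_j)$ or $1-\sigma(Bu+b_j)$.

A spherical cap satisfies $\Pr(u>\frac12)\le e^{-d/8}$ (Ball, 1997, Lemma 2.2). Hence $\mathbb Eg(u)^2\le10e^{-d/8}$. By Lemma 5, there are $n=\lfloor e^{d/8}/10\rfloor$ unit vectors for which $g_i(a)=g(w_i^\top w_a)$ satisfies the conditions of Lemma 6.

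Take states $0$ and $1$, with reward equal to the state and initial state $0$. Let $\phi(s,a)=w_a$. In instance $i$, put

$$p(1\mid s,a)=\tfrac12+\Delta g(w_i^\top w_a).$$

Each component of this mixture satisfies Assumption 2, with embeddings in $\{0,Bw_i\}$ and the intercept absorbed in $q$. The bias span is $1$ and $J^*=\frac12+\Delta$. By Lemma 6, for every $T\le e^{cd}$ some instance has expected regret at least $\Delta T/2$. ∎
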